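# BlockShrink Wavelet Density Estimation under ϕ-Mixing without Any Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the integrated $L_2$-risk of block thresholding estimators of a bounded density on $[0,1]$, from $n$ observations of a strictly stationary process. The only dependence assumption is $\phi(m)\le\kappa<1/2$ at a single lag $m$. With suitable blocks and a large enough threshold constant, the BlockShrink estimator attains the rate $n^{-2s/(1+2s)}$ on Sobolev balls of unknown regularity $s>0$. This covers every stationary ϕ-mixing process, however slowly its coefficients decrease. A cross-validated version, which uses no unknown quantity, attains the rate $(m/n)^{2s/(1+2s)}$ on Besov balls with $s>(1/p-1/2)_+$, uniformly in $m\le n^{1-\eta}$ for each $\eta>0$. This rate is minimax. The bound $1/2$ is sharp: for $\kappa=1/2$ no estimator is uniformly consistent.

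## 1 Introduction

Block thresholding keeps or discards empirical wavelet coefficients in groups. For independent data it adapts to unknown regularity and, on Sobolev balls, avoids the logarithmic loss of the usual term-by-term rules. See Hall et al. [12], Cai [4] and Chesneau [6].

For dependent data, Badaoui and Rhomari [2] studied the BlockShrink density estimator under uniform mixing. Their main theorem gives the rate $n^{-2s/(1+2s)}$ for bounded densities in a Sobolev ball with $1/2<s<N+1$, where $N$ is the regularity of the wavelet. It assumes

$$\phi(l)\le c\,l^{-(\theta+1)},\qquad \theta>6-\frac{4}{2N+3},$$

and its threshold involves $\|f\|_\infty$ and $\sum_l\phi(l)$.

Results for β-mixing processes also apply to ϕ-mixing data, but they too need a decay rate. Tribouley and Viennet [21] treated global thresholding. For $\beta(l)=O(l^{-(\theta+1)})$, adaptive model selection was obtained by Comte and Merlevède [8] when $\theta>3$, and by Lerasle [14], with bounds in probability, when $\theta>2$. The data-driven procedures of Lerasle [15] and of Asin and Johannes [1] also rest on summability conditions. When $s$ is known, Viennet [23] needs only $\sum_l\beta(l)<\infty$. Without summability, the upper bounds of Dedecker and Merlevède [9] are slower than the independent rate. Finally, under the logarithmic condition $\sum_k\phi^{1/2}(2^k)<\infty$, the classical moment inequalities (see Shao [20]) give each empirical coefficient a variance $O(1/n)$. This yields the independent rate for linear estimators with known $s$.

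We show that under uniform mixing no decay rate is needed, even for adaptation. Assume that $f$ is bounded and that $\phi(m)\le\kappa<1/2$ for one $m$. We prove the following.

- The BlockShrink estimator, with a threshold $c\sqrt{m/n}$ for $c$ large enough, satisfies an oracle inequality. For fixed $m$ this gives, on Sobolev balls of any regularity $s>0$,
$$\mathbb E\|f_n^b-f\|_{L_2}^2\le Cn^{-\frac{2s}{1+2s}}.$$
- A cross-validated version attains the rate $(m/n)^{2s/(1+2s)}$ on Besov balls with $s>(1/p-1/2)_+$, for $m\le n^{1-\eta}$. It needs no knowledge of $m$, $\kappa$, $\|f\|_\infty$ or the ball.
- This rate is minimax, and for $\kappa=1/2$ the minimax risk does not tend to zero.

No assumption is made on joint densities, and the bounds are uniform over all processes satisfying the condition. For an individual process, zero-one laws tie the condition to ϕ-mixing itself (see Bradley [3]), but they supply no rate, and we do not use them.

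Our proof does not require each coefficient to have variance $O(1/n)$. It uses a weaker bound, which loses a factor $n^{o(1)}$ but holds conditionally on the past, almost surely, in every direction. By duality, this bound controls the predictable part of a whole resolution level. The loss is therefore paid once per level rather than once per coefficient, and it is negligible.

Section 2 fixes the basis and the function classes. Section 3 defines the estimators and states the results. The proofs are in Sect. 4.

## 2 Wavelets and Besov Balls

We use a periodized or boundary adjusted [7] orthonormal wavelet basis of $L_2([0,1])$, with bounded and compactly supported generators and coarsest level $\tau$. For every $j_0\ge\tau$,

$$f=\sum_{k=0}^{2^{j_0}-1}\alpha_{j_0k}\varphi_{j_0k}+\sum_{j\ge j_0}\sum_{k=0}^{2^j-1}\beta_{jk}\psi_{jk},\qquad \alpha_{jk}=\int f\varphi_{jk},\quad \beta_{jk}=\int f\psi_{jk}.$$

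Besides orthonormality we need only two properties. First, $\int\psi_{jk}=0$. Second, there is a constant $a_0$ such that, for $j\ge\tau$ and for both $e_k=\varphi_{jk}$ and $e_k=\psi_{jk}$,

$$\Big\|\sum_k|e_k|\Big\|_\infty\le a_02^{j/2},\qquad \|e_k\|_{L_1}\le a_02^{-j/2}.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. We put $\beta_j=(\beta_{jk})_k$, and a subscript $B$ denotes restriction to a set $B$ of indices $k$.

For $s>0$ and $1\le p\le\infty$, let $\mathbf F_p^s(M_1,M_2)$ be the set of densities on $[0,1]$ such that

$$\sup_{j\ge\tau}2^{j(s+1/2-1/p)}|\beta_j|_p\le M_1,\qquad \|f\|_\infty\le M_2.$$

When $s$ is below the regularity of the basis, the first condition describes a ball of the Besov space $\mathbf B^s_{p,\infty}$. The Sobolev condition $\sum_j2^{2js}|\beta_j|^2\le M_1^2$ implies it with $p=2$, so $\mathbf F_2^s(M_1,M_2)$ contains the class considered in [2]. By Hölder's inequality, $\mathbf F_p^s\subset\mathbf F_2^s$ for $p\ge2$.

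## 3 BlockShrink Estimator

We observe $X_1,\dots,X_n$ from a strictly stationary process $(X_i)_{i\in\mathbb Z}$ with marginal density $f$ on $[0,1]$. Let $\hat\alpha_{jk}$ and $\hat\beta_{jk}$ be the sample means of $\varphi_{jk}(X_i)$ and $\psi_{jk}(X_i)$.

For a power of two $l\le2^j$, let $\mathcal B_j(l)$ be the partition of $\{0,\dots,2^j-1\}$ into consecutive blocks of length $l$. Given levels $\tau\le j_0\le j_1$, block lengths $l_j$ and a threshold $\lambda$, the BlockShrink estimator is

$$f_n^b=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_{B\in\mathcal B_j(l_j)}I_{\{|\hat\beta_{jB}|\ge\lambda\sqrt{l_j}\}}\sum_{k\in B}\hat\beta_{jk}\psi_{jk}.\tag{2}$$

Let $\mathcal F_t=\sigma(X_i,\ i\le t)$. The uniform mixing coefficients are

$$\phi(m)=\sup\big\{|\mathbb P(H\mid G)-\mathbb P(H)|:\ G\in\mathcal F_0,\ \mathbb P(G)>0,\ H\in\sigma(X_i,\ i\ge m)\big\}.$$

Thus $|\mathbb P(H\mid\mathcal F_0)-\mathbb P(H)|\le\phi(m)$ almost surely for each such $H$. Our assumption is

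$$\phi(m)\le\kappa<\tfrac12 .\tag{3}$$

If $\phi(l)\to0$, then (3) holds for some $m$. We put

$$\nu=\frac nm,\qquad \Lambda(t)=\exp\sqrt{\log(et)}\quad(t\ge1).$$

Every power of $\Lambda(t)$ is $t^{o(1)}$ as $t\to\infty$.

**Theorem 1** *Assume (3), $\|f\|_\infty\le M_2$ and $\nu\ge16$. There are constants $c_0$ and $C$, depending only on $\kappa$, $M_2$ and the basis, with the following property. If*

$$2^{j_1}\le\frac{\nu}{2\log\nu},\qquad l_j\ge\min(2^j,\ \log\nu\,\log\log\nu),\qquad \lambda\ge\frac{c_0}{\sqrt\nu},$$

*then*

$$\mathbb E\|f_n^b-f\|_{L_2}^2\le C\frac{2^{j_0}}{\nu}+C\sum_{j=j_0}^{j_1}\sum_{B\in\mathcal B_j(l_j)}\min\big(|\beta_{jB}|^2,\ l_j\lambda^2\big)+\sum_{j>j_1}|\beta_j|^2+\frac{\Lambda(\nu)^C}{\nu}.$$

**Corollary 1** *Fix $m$, $\kappa<1/2$, $M_2$, $c\ge c_0$ and $\varepsilon>0$. Take*

$$2^{j_0}=O((\log n)^\varepsilon),\quad 2^{j_1}\asymp \frac{n}{(\log n)^2},\quad l_j\ge\min(2^j,\ \log n\,\log\log n),\quad \lambda=c\sqrt{\frac mn}.$$

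*For every $s>0$ and $M_1>0$ there is $C$ such that, for all large $n$,*

$$\mathbb E\|f_n^b-f\|_{L_2}^2\le Cn^{-\frac{2s}{1+2s}},$$

*uniformly over the processes satisfying (3) with $f\in\mathbf F_2^s(M_1,M_2)$. With $2^{j_1}\asymp n^{1/2}$ the same conclusion holds for $s\ge1/2$.*

The last assertion covers the levels and block lengths used in [2]. Only the constant in the threshold changes. Some change is unavoidable, because $\sum_l\phi(l)$ may now be infinite.

That threshold still depends on $m$, $\kappa$ and $M_2$. To remove this dependence, we choose the block length and the threshold from the data at each level. Cai and Zhou [5] make such a choice in Gaussian regression by unbiased risk estimation. We use sample splitting, in the spirit of Nason [17].

Let $n'=\lfloor n/2\rfloor$. Let $\hat\beta'_{jk}$ and $\hat\beta''_{jk}$ be the empirical coefficients computed from $X_1,\dots,X_{n'}$ and from $X_{n'+1},\dots,X_n$, respectively. Let $\tilde\beta_{jk}$ be the point of $[-2^{-j/2}\log n,\ 2^{-j/2}\log n]$ nearest to $\hat\beta'_{jk}$. Let $\Theta_j$ be the set of vectors

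$$\Big(\tilde\beta_{jB}\,I_{\{|\tilde\beta_{jB}|\ge\lambda\sqrt l\}}\Big)_{B\in\mathcal B_j(l)},\qquad l\in\{1,2,4,\dots,2^j\},\quad\lambda\in[0,\infty].$$

This set has at most $\sum_l(2^j/l+1)\le2^{j+2}$ elements. Let $\hat\theta_j$ minimize $|\theta-\hat\beta_j''|$ over $\theta\in\Theta_j$, with ties broken by a fixed measurable rule. Define

$$\tilde f_n=\sum_k\hat\alpha_{\tau k}\varphi_{\tau k}+\sum_{\tau\le j\le\log_2n}\ \sum_k\hat\theta_{jk}\psi_{jk}.$$

This estimator depends only on the sample and the basis.

**Theorem 2** *Let $1\le p\le\infty$ and $s>(1/p-1/2)_+$. Assume (3) and $f\in\mathbf F_p^s(M_1,M_2)$. Then, for $n\ge2$ and $1\le m\le n$,*

$$\mathbb E\|\tilde f_n-f\|_{L_2}^2\le C\Big(\frac mn\Big)^{\frac{2s}{1+2s}}+\frac mn\,\Lambda(n)^C,$$

*where $C$ depends only on $\kappa,s,p,M_1,M_2$ and the basis. In particular, for each $\eta\in(0,1)$ the risk is $O\big((m/n)^{2s/(1+2s)}\big)$, uniformly in $m\le n^{1-\eta}$.*

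Both the rate and the constant $1/2$ are optimal. Let $\mathcal R_n(m,\kappa)$ be the minimax squared $L_2$-risk over the strictly stationary processes with $\phi(m)\le\kappa$ and marginal density in $\mathbf F_p^s(M_1,M_2)$.

**Theorem 3** *Let $s>0$, $1\le p\le\infty$, $M_1>0$ and $M_2>1$. There is $c>0$ such that, for all $1\le m\le n$,*

*(i) $\mathcal R_n(m,\kappa)\ge c\,(m/n)^{2s/(1+2s)}$ for every $\kappa\ge0$;*

*(ii) $\mathcal R_n(m,1/2)\ge c$.*

Hence, for these classes with $s>(1/p-1/2)_+$ and $m\le n^{1-\eta}$, the minimax risk is of order $(m/n)^{2s/(1+2s)}$ if $\kappa<1/2$, and of order $1$ if $\kappa\ge1/2$. We do not claim that the remainder $\Lambda(\nu)^C/\nu$ or the minimal block length in Theorem 1 is optimal.

The upper bounds rest on two propositions. For a real random variable $Z$ and a σ-field $\mathcal G$, define

$$\|Z\|_{\mathcal G}=\inf\big\{a>0:\ \mathbb E(e^{|Z|/a}\mid\mathcal G)\le2\ \text{a.s.}\big\}.$$

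This quantity satisfies the triangle inequality, is at most $2\|Z\|_\infty$, and does not increase when $\mathcal G$ is made smaller. Moreover $|\mathbb E(Z\mid\mathcal G)|\le\|Z\|_{\mathcal G}$ almost surely, and $\|Z\|_q:=(\mathbb E|Z|^q)^{1/q}\le C_q\|Z\|_{\mathcal G}$. Write

$$S_r(h)=\sum_{i=1}^r\big(h(X_i)-\mathbb Eh(X_0)\big).$$

**Proposition 1** *Under (3) there is $C=C(\kappa)$ such that, for every bounded measurable $h$ and every $r\ge1$,*

$$\|S_r(h)\|_{\mathcal F_0}\le\Lambda(r)^C\sqrt{mr\,\mathbb Eh^2(X_0)}+Cm\|h\|_\infty .$$

**Proposition 2** *Assume (3) and $\|f\|_\infty\le M_2$. Let $j\ge\tau$, let $l\le2^j$ be a power of two, and let $x\ge1$ satisfy $2^jx\le\nu/2$. Then*

$$\mathbb E\sum_{B\in\mathcal B_j(l)}\Bigg(|\hat\beta_{jB}-\beta_{jB}|-c_1\sqrt{\frac{l+x\log(2l)}{\nu}}\Bigg)_+^2\le\frac{C2^je^{-x}+Cl+\Lambda(\nu)^C}{\nu},$$

*where $c_1$ and $C$ depend only on $\kappa$, $M_2$ and the basis. In particular, taking $l=x=1$,*

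$$\mathbb E|\hat\beta_j-\beta_j|^2\le\frac{C2^j+\Lambda(\nu)^C}{\nu}\qquad\text{if }2^j\le\nu/2.\tag{4}$$

*Both bounds also hold for $\hat\alpha_j-\alpha_j$.*

## 4 Derivations

The constant $C$ may change from line to line and never depends on $n$ or $m$. Constant factors and powers of $\log(et)$ are absorbed into $\Lambda(t)^C$ without comment.

We begin with an argument of Ottaviani and Hoffmann-Jørgensen type. For its use with ϕ-mixing sequences, see Peligrad [18].

**Lemma 1** *Let $(\xi_i)$ be a strictly stationary real sequence adapted to a filtration $(\mathcal G_i)$. Suppose that $|\mathbb P(H\mid\mathcal G_i)-\mathbb P(H)|\le1/2$ a.s. for all $i$ and all $H\in\sigma(\xi_u,\ u>i)$. Put $S_r=\xi_1+\dots+\xi_r$. If $|\xi_i|\le a$ and $\mathbb E|S_r|\le a$ for all $r\le L$, then $\|S_r\|_{\mathcal G_0}\le Ca$ for all $r\le L$, with $C$ universal.*

**Proof** Let $T$ be the first $r$ with $|S_r|>20a$. For $r\le L$, Markov's inequality and the hypothesis give

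$$\mathbb P(|S_L-S_r|\le10a\mid\mathcal G_r)\ge\tfrac9{10}-\tfrac12=\tfrac25.$$

Hence $\frac25\mathbb P(T\le L)\le\mathbb P(|S_L|>10a)\le\frac1{10}$, so $\mathbb P(T\le L)\le\frac14$. By stationarity and the hypothesis again,

$$\mathbb P\Big(\max_{r\le L}|S_{u+r}-S_u|>20a\ \Big|\ \mathcal G_u\Big)\le\tfrac34\qquad(u\ge0).$$

When $|S_r|$ first exceeds $21a(k-1)$, the overshoot is at most $a$. To exceed $21ak$, the sum must then move by more than $20a$. Conditioning at that first time and using induction, we get

$$\mathbb P\Big(\max_{r\le L}|S_r|>21ak\ \Big|\ \mathcal G_0\Big)\le(3/4)^k\qquad(k\ge1).$$

Integrating this tail proves the lemma. ■

**Proof of Proposition 1** We need the following variance bound, which is proved at the end of the section.

**Theorem 4** *Assume $\phi(1)\le\kappa<1/2$. Suppose that $|h(X_0)-\mathbb Eh(X_0)|\le a$, and that $\mathbb E|S_r(h)|\le a$ for all $r\le L$, where $L\ge1$ is an integer. Then, with $C=C(\kappa)$,*

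$$\|S_r(h)\|_2\le a\sqrt{r/L}\;\Lambda(r/L)^C\qquad\text{for all } r\ge L.$$

Suppose first that $m=1$. Let $h$ be the indicator of a set of probability $\pi>0$, and put $\xi_i=h(X_i)-\pi$ and $L=\lceil1/\pi\rceil$. For $r\le L$ we have $\mathbb E|S_r(h)|\le2r\pi\le4$. Lemma 1 gives $|\mathbb E(S_r(h)\mid\mathcal F_0)|\le C$ for these $r$. Since $\mathbb E|\xi_0|\le2\pi$,

$$\mathbb ES_r(h)^2=r\,\mathbb E\xi_0^2+2\sum_{u=1}^{r-1}\mathbb E\big[\xi_0\,\mathbb E(S_u(h)\mid\mathcal F_0)\big]\le Cr\pi\qquad(r\le L).$$

For $r\ge L$ we apply Theorem 4 with $a=4$. Thus every indicator satisfies

$$\|S_r(h)\|_2\le\sqrt{r\pi}\,\Lambda(r)^C\qquad(r\ge1).\tag{5}$$

Now let $h$ be bounded, with $v^2=\mathbb Eh^2(X_0)>0$, and put $g=hI_{\{|h|\le v\sqrt r\}}$. Then

$$\mathbb E|S_r(h-g)|\le2r\,\mathbb E|(h-g)(X_0)|\le2v\sqrt r.$$

Write $g=\int_0^{v\sqrt r}(I_{\{g>t\}}-I_{\{g<-t\}})\,dt$. By (5) and Chebyshev's inequality,

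$$\mathbb E|S_r(g)|\le2\sqrt r\,\Lambda(r)^C\int_0^{v\sqrt r}\min(1,v/t)\,dt.$$

The integral equals $v(1+\frac12\log r)$, so $\mathbb E|S_r(h)|\le v\sqrt r\,\Lambda(r)^C$. This bound increases with $r$. Lemma 1, with $L=r$ and $a=v\sqrt r\,\Lambda(r)^C+2\|h\|_\infty$, now proves the proposition for $m=1$. The conclusion holds with any filtration allowed in Lemma 1.

For general $m$, split the sum into residue classes modulo $m$. For $1\le b\le m$, the sequence $(X_{b+im})_{i\in\mathbb Z}$ has first mixing coefficient at most $\kappa$. The filtration $\mathcal G_i=\mathcal F_{b+im}$ is allowed in Lemma 1, and $\mathcal G_0\supset\mathcal F_0$. The term $i=0$ is bounded by $2\|h\|_\infty$. At most $r/m$ terms with $i\ge1$ remain, and the case $m=1$ applies to them. Adding the $m$ bounds completes the proof. ■

**Proof of Proposition 2** The vector $\hat\beta_j-\beta_j$ is a convex combination of the corresponding vectors for the $m$ residue classes. Each class has first mixing coefficient at most $\kappa$ and between $\nu/2$ and $2\nu$ observations. The function $z\mapsto\sum_B(|z_B|-t)_+^2$ is convex. After adjusting the constants, it therefore suffices to treat $m=1$ under the condition $Dx\le n$, where $D=2^j$.

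Let $e_k=\psi_{jk}$, or $e_k=\varphi_{jk}$ for the last assertion. Put

$$Y_i=\big(e_k(X_i)-\mathbb Ee_k(X_0)\big)_k\in\mathbb R^D,\qquad Z=\sum_{i=1}^nY_i,\qquad h_u=\sum_ku_ke_k\quad(u\in\mathbb R^D).$$

1. **Conditional mean of a level.** If $|u|=1$, then $\mathbb Eh_u^2(X_0)\le M_2$ and $\|h_u\|_\infty\le a_0\sqrt D$. Applying Proposition 1 to a countable dense set of unit vectors gives

$$\big|\mathbb E(Y_1+\dots+Y_t\mid\mathcal F_0)\big|\le R(t):=\Lambda(n)^C\sqrt t+C\sqrt D\quad\text{a.s.}\qquad(t\le n).\tag{6}$$

2. **Predictable part.** Let $r\le l$ be a power of two. Put $L=D/r\le n$ and $Q=\lceil n/L\rceil\le2n/L$. Define

$$W_q=\sum_{(q-1)L<i\le\min(qL,n)}Y_i,\qquad P_q=\mathbb E(W_q\mid\mathcal F_{(q-1)L}),\qquad V^{(r)}=\sum_{q=1}^QP_q.$$

We bound $V^{(r)}$ by a dyadic induction of the kind used by Peligrad and Utev [19] under the condition of Maxwell and Woodroofe [16].

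Let $s_q^2=\mathbb E|P_1+\dots+P_q|^2$, and suppose that $2q\le n/L$. The sum $P_1+\dots+P_q$ is $\mathcal F_{qL}$-measurable, and

$$\mathbb E(P_{q+1}+\dots+P_{2q}\mid\mathcal F_{qL})=\mathbb E(W_{q+1}+\dots+W_{2q}\mid\mathcal F_{qL}).$$

Stationarity and (6) give $s_{2q}^2\le2s_q^2+2s_qR(qL)$. Hence

$$\frac{s_{2q}}{\sqrt{2q}}\le\frac{s_q}{\sqrt q}+\frac{R(qL)}{\sqrt q}=\frac{s_q}{\sqrt q}+\Lambda(n)^C\sqrt L+C\sqrt{D/q}.$$

Since $s_1\le R(L)$, we obtain $s_q\le\sqrt q\,(\Lambda(n)^C\sqrt L+C\sqrt D)$ for all powers of two $q\le n/L$. By binary expansion, the same bound holds for all $q\le n/L$ with a larger $C$. An incomplete last window adds at most $R(L)$. Thus $\mathbb E|V^{(r)}|^2\le n(\Lambda(n)^C+Cr)$. Summing over the powers of two $r\le l$, we get

$$\sum_r\mathbb E|V^{(r)}|^2\le n\big(\Lambda(n)^C+Cl\big).\tag{7}$$

3. **Martingale part.** Let $u\in\{-1,0,1\}^D$ have exactly $r$ nonzero entries. By (1), $\|h_u\|_\infty\le a_0\sqrt D$ and, for $t\le L$,

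$$\mathbb E|S_t(h_u)|\le2LM_2\,ra_0D^{-1/2}=2M_2a_0\sqrt D.$$

By Lemma 1, the martingale differences $d_q=\langle u,W_q-P_q\rangle$ satisfy $\|d_q\|_{\mathcal F_{(q-1)L}}\le a$, with $a=C\sqrt D$. Their conditional absolute moments of order $k$ are then at most $2\,k!\,a^k$. Consequently

$$\mathbb E(e^{\vartheta d_q}\mid\mathcal F_{(q-1)L})\le e^{4\vartheta^2a^2}\qquad\text{for }0\le\vartheta\le1/(2a).$$

Markov's inequality with $\vartheta=\min(1,\sqrt{t/Q})/(2a)$ gives $\mathbb P\big(\sum_qd_q>4a(\sqrt{Qt}+t)\big)\le e^{-t}$. Since $QD\le2nr$,

$$\mathbb P\Big(\langle u,Z-V^{(r)}\rangle>C\big(\sqrt{nrt}+t\sqrt D\big)\Big)\le e^{-t}\qquad(t>0).\tag{8}$$

4. **Norm of a block.** Fix $B\in\mathcal B_j(l)$ and $y>0$, and put $t_r=y+r\log(2e^2l/r)$. At most $(2el/r)^r$ of the vectors $u$ of step 3 are supported in $B$. Apply (8) with $t=t_r$ to all of them, for every power of two $r\le l$. The exceptional events have total probability at most $\sum_re^{-y-r}\le e^{-y}$.

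Let $z_1\ge\dots\ge z_l$ be the ordered values of $|Z_k|$, $k\in B$. Outside the exceptional events,

$$rz_r\le z_1+\dots+z_r\le C\big(\sqrt{nrt_r}+t_r\sqrt D\big)+\sqrt r\,|V_B^{(r)}|.$$

With all sums taken over the powers of two $r\le l$, we have

$$|Z_B|^2\le\sum_rrz_r^2,\qquad\sum_rt_r\le C\big(l+y\log(2l)\big),\qquad\sum_r\frac{t_r^2}{r}\le C(l+y^2).$$

Put $v_B^2=\sum_r|V_B^{(r)}|^2$. By Minkowski's inequality, with probability at least $1-e^{-y}$,

$$|Z_B|\le C\sqrt{n\big(l+y\log(2l)\big)+D(l+y^2)}+v_B.$$

Take $y=x+w$ with $w\ge0$, and use $D\le n$ and $Dx^2\le nx$. For a suitable $c_1$, the variable

$$\Delta_B=\Big(|Z_B|-c_1\sqrt{n\big(l+x\log(2l)\big)}-v_B\Big)_+$$

satisfies

$$\mathbb P\big(\Delta_B^2>Cn(w\log(2l)+w^2)\big)\le e^{-x-w}\qquad(w\ge0).$$

Integration gives $\mathbb E\Delta_B^2\le Cnle^{-x}$. There are $D/l$ blocks, and $\sum_B\mathbb Ev_B^2$ is bounded by (7). Therefore

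$$\mathbb E\sum_B(\Delta_B+v_B)^2\le n\big(CDe^{-x}+Cl+\Lambda(n)^C\big).$$

Dividing by $n^2$ proves the proposition. ■

**Proof of Theorem 1** For vectors $y,\beta$ and $t\ge0$ we have

$$\big|yI_{\{|y|\ge t\}}-\beta\big|^2\le5\min(|\beta|^2,t^2)+8\big(|y-\beta|-t/2\big)_+^2.\tag{9}$$

To see this, put $d=(|y-\beta|-t/2)_+$. If $|y|\ge t$, then $t/2\le|\beta|+d$, so the error is at most $d+t/2\le2d+\min(|\beta|,t/2)$. If $|y|<t$, the error is $|\beta|\le\min(|\beta|,3t/2)+d$. In both cases it is at most $\frac32\min(|\beta|,t)+2d$, which gives (9).

By Parseval's identity, the risk is the sum of three terms.

1. **Bias term.** It equals $\sum_{j>j_1}|\beta_j|^2$.

2. **Linear stochastic term.** By (4), $\mathbb E|\hat\alpha_{j_0}-\alpha_{j_0}|^2\le(C2^{j_0}+\Lambda(\nu)^C)/\nu$.

3. **Nonlinear stochastic term.** Apply (9) to each block with $t=\lambda\sqrt{l_j}$. There are at most $\log_2\nu$ levels, so it remains to show that

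$$G_j:=\mathbb E\sum_{B\in\mathcal B_j(l_j)}\Big(|\hat\beta_{jB}-\beta_{jB}|-\tfrac12\lambda\sqrt{l_j}\Big)_+^2\le\frac{\Lambda(\nu)^C}{\nu}.\tag{10}$$

Let $l_*$ be the smallest power of two that is at least $\log\nu\,\log\log\nu$. If $l_j<l_*$, then $2^j=l_j<l_*$, and (10) follows from (4).

Otherwise each $B\in\mathcal B_j(l_j)$ is a union of $l_j/l_*$ blocks $B'\in\mathcal B_j(l_*)$. Put $d_{B'}=(|\hat\beta_{jB'}-\beta_{jB'}|-\frac12\lambda\sqrt{l_*})_+$. By Minkowski's inequality,

$$|\hat\beta_{jB}-\beta_{jB}|\le\tfrac12\lambda\sqrt{l_j}+\Big(\sum_{B'\subset B}d_{B'}^2\Big)^{1/2}.$$

Hence $G_j\le\sum_{B'}\mathbb Ed_{B'}^2$. We apply Proposition 2 with $l=l_*$ and $x=\log\nu$, which is allowed by the condition on $j_1$. For $\nu\ge16$ we have $x\log(2l_*)\le4l_*$. With $c_0=2\sqrt5\,c_1$ we therefore obtain

$$G_j\le\frac{C2^j/\nu+Cl_*+\Lambda(\nu)^C}{\nu},$$

and (10) follows. ■

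**Proof of Corollary 1** Theorem 1 applies for large $n$. Its double sum is at most

$$\sum_{j\ge\tau}\min\big(M_1^22^{-2js},\ 2^j\lambda^2\big)\le Cn^{-\frac{2s}{1+2s}}.$$

The first and last terms are at most $n^{-1+o(1)}$. The bias is at most $C2^{-2j_1s}$, which is $O(n^{-2s/(1+2s)})$ in both cases of the statement. ■

**Proof of Theorem 2** We always have $\|\tilde f_n\|_{L_2}^2\le C(\log n)^3$ and $\|f\|_{L_2}^2\le M_2$. The claim is therefore trivial when $\nu$ is bounded, and we may assume that $\log\nu\ge\max(3,a_0M_2)$. By (1),

$$|\beta_{jk}|\le a_0M_22^{-j/2}\le2^{-j/2}\log n.\tag{11}$$

In particular $|\tilde\beta_{jk}-\beta_{jk}|\le|\hat\beta'_{jk}-\beta_{jk}|$. We may also assume that $p\le2$.

1. **Cost of the selection.** Fix $j\le\log_2n$. Let $\theta$ lie in the cube $\max_k|\theta_k|\le2^{-j/2}\log n$. The function $h=\sum_k(\theta_k-\beta_{jk})\psi_{jk}$ satisfies $\|h\|_\infty\le2a_0\log n$ and $\mathbb Eh^2(X_0)\le M_2|\theta-\beta_j|^2$. Put

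$$\delta=\frac{\Lambda(n)^C}{\sqrt\nu},\qquad \chi(\theta)=\frac{|\langle\theta-\beta_j,\ \hat\beta_j''-\beta_j\rangle|}{\delta|\theta-\beta_j|+\delta^2}.$$

For $C$ large enough, Proposition 1 gives $\mathbb E(e^{\chi(\theta)}\mid\mathcal F_{n'})\le2$ almost surely.

Take a regular conditional distribution of the second half of the sample given $\mathcal F_{n'}$. Almost surely, the last bound holds on a countable dense subset of the cube, and by continuity on the whole cube. It therefore applies to the elements of $\Theta_j$, which are $\mathcal F_{n'}$-measurable. Hence $\chi=\max_{\theta\in\Theta_j}\chi(\theta)$ satisfies $\mathbb Ee^{\chi}\le8n$, and so $\mathbb E\chi^2\le C(\log n)^2$.

Let $\hat d=|\hat\theta_j-\beta_j|$ and $d=\min_{\theta\in\Theta_j}|\theta-\beta_j|$. The definition of $\hat\theta_j$ gives

$$\hat d^2\le d^2+2\chi\delta(\hat d+d)+4\chi\delta^2.$$

It follows that $\hat d^2\le3d^2+8(\chi^2+\chi)\delta^2$. Consequently

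$$\mathbb E|\hat\theta_j-\beta_j|^2\le3\,\mathbb E\min_{\theta\in\Theta_j}|\theta-\beta_j|^2+\frac{\Lambda(n)^C}{\nu}.\tag{12}$$

2. **Levels with $2^j\le\nu/(24\log\nu)$.** Define the real number $j_s$ by $2^{j_s}=\nu^{1/(1+2s)}$, and put $\nu'=n'/m\ge\nu/3$. We compare with thresholds that grow with the level, as in Delyon and Juditsky [10]. Take

$$l=1,\qquad x_j=1+2(j-j_s)_+,\qquad\lambda_j=2c_1\sqrt{(1+x_j\log2)/\nu'}.$$

Since $x_j\le4\log\nu$, we have $2^jx_j\le\nu'/2$. By (9) and Proposition 2, applied to the first half of the sample,

$$\mathbb E\min_{\theta\in\Theta_j}|\theta-\beta_j|^2\le5\sum_k\min(\beta_{jk}^2,\lambda_j^2)+\frac{C2^je^{-x_j}+\Lambda(n)^C}{\nu}.$$

The sum over $j$ of $2^je^{-x_j}/\nu$ is at most $C2^{j_s}/\nu=C\nu^{-2s/(1+2s)}$. The same bound holds for $\sum_{j\le j_s}2^j\lambda_j^2$.

For $j>j_s$, put $b=p(s+1/2)-1>0$. Then

$$\sum_k\min(\beta_{jk}^2,\lambda_j^2)\le\lambda_j^{2-p}M_1^p2^{-jb}\le C\,x_j\,2^{-(j-j_s)b}\,\nu^{-\frac{2s}{1+2s}}.$$

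The sum of these bounds over $j>j_s$ is at most $C\nu^{-2s/(1+2s)}$.

3. **Remaining levels.** If $j\le\log_2n$, we use $0\in\Theta_j$ in (12). If $j>\log_2n$, the estimated coefficients vanish. By (11),

$$|\beta_j|^2\le(a_0M_22^{-j/2})^{2-p}M_1^p2^{-jb}=C2^{-jps}.$$

The sum over these levels is at most $C(\log\nu/\nu)^{ps}$. This is at most $C\nu^{-2s/(1+2s)}$, because $p>2/(1+2s)$.

Finally, Proposition 1 gives $\mathbb E|\hat\alpha_\tau-\alpha_\tau|^2\le\Lambda(n)^C/\nu$. There are $O(\log n)$ remainder terms of this form in all, and Parseval's identity completes the proof. ■

**Proof of Theorem 3** (i) Let $(U_i)$ be independent uniform variables. Let $(Y_i)$ be independent variables with density $f$, independent of $(U_i)$. Let $J_i$ be the index of the largest of $U_i,\dots,U_{i+m-1}$, and put $X_i=Y_{J_i}$. This process is strictly stationary, has marginal density $f$, and has $\phi(m)=0$.

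We have $\mathbb P(J_{i+1}\ne J_i)=2/(m+1)$. So the expected number of distinct indices among $J_1,\dots,J_n$ is at most $3\nu$. Conditioning on $(U_i)$ shows that the Kullback divergence between the laws of the sample under two densities $f$ and $g$ is at most $3\nu\,\mathrm{KL}(f,g)$.

We now use Assouad's method (see [22]). Let $j\ge\tau$ be minimal with $2^j\ge\nu^{1/(1+2s)}$. Put

$$f_\omega=1+\delta\sum_k\omega_k\psi_{jk},\qquad\omega\in\{-1,1\}^{2^j},\qquad\delta=c'2^{-j(s+1/2)}.$$

For a small constant $c'\le1/7$, all the $f_\omega$ belong to $\mathbf F_p^s(M_1,M_2)$ and are at least $1/2$. If $\omega$ and $\omega'$ differ in one coordinate, then

$$\mathrm{KL}(f_\omega,f_{\omega'})\le\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le8\delta^2.$$

The divergence between the two sample laws is then at most $24\nu\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. On average over $\omega$, any estimator therefore has mean squared error at least $\delta^2/2$ on each of the $2^j$ coefficients. Its maximal risk is at least $2^j\delta^2/2\ge c\,\nu^{-2s/(1+2s)}$.

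(ii) Fix $\delta>0$ so small that $g_\pm=1\pm\delta\psi_{\tau0}$ belong to the class. Let $(\omega_i)$ be the stationary Markov chain on $\{+,-\}$ that changes state with probability $1/(2n)$. Given this chain, let the $X_i$ be independent with densities $g_{\omega_i}$. The marginal density is $1$, which also belongs to the class.

For $H\in\sigma(X_i,\ i\ge1)$, the probability $\mathbb P(H\mid\mathcal F_0)$ lies between $\mathbb P(H\mid\omega_0=+)$ and $\mathbb P(H\mid\omega_0=-)$, and $\mathbb P(H)$ is their midpoint. Hence $\phi(m)\le\phi(1)\le1/2$.

With probability at least $1/4$ we have $\omega_1=\dots=\omega_n=+$. Let $\mathbb E_+$ refer to independent sampling from $g_+$. The risk of any estimator $\hat f$ under our process is then at least $\frac14\mathbb E_+\|\hat f-1\|_{L_2}^2$. On the other hand,

$$\mathbb E_+\|\hat f-1\|_{L_2}^2+\mathbb E_+\|\hat f-g_+\|_{L_2}^2\ge\delta^2/2.$$

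So the risk is at least $\delta^2/10$, either under our process or under independent sampling from $g_+$. ■

**Proof of Theorem 4** The idea is that correlations between past and future at many different scales would add up to a visible dependence. It is suggested by the Gaussian theory, in which absolute regularity corresponds to a Hilbert–Schmidt condition on these correlations [13, Chap. IV].

We first prove a law of large numbers with a polynomial rate. This is where the strict inequality $\kappa<1/2$ is used. The proof integrates covariances of indicators, as in Hoeffding's identity (for covariance inequalities under mixing, see [11]).

**Lemma 2** *Let $(\zeta_i)$ be a strictly stationary real sequence with $\phi(1)\le\kappa<1/2$ and finite fourth moment. There are $\gamma\in(0,1]$ and $C$, depending only on $\kappa$, such that*

$$\Big\|\frac1r\sum_{i=1}^r(\zeta_i-\mathbb E\zeta_i)\Big\|_2\le Cr^{-\gamma}\|\zeta_1\|_4\qquad(r\ge1).$$

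**Proof** Suppose first that $\zeta_i$ is centered and $|\zeta_i|\le1$. Put $S=\zeta_1+\dots+\zeta_r$, $S'=\zeta_{r+1}+\dots+\zeta_{2r}$ and $\sigma_r=\|S\|_2$. With $\pi_t=\mathbb P(S>t)=\mathbb P(S'>t)$, the mixing condition gives

$$\operatorname{Cov}(I_{\{S>t\}},I_{\{S'>t\}})\le\kappa\min(\pi_t,1-\pi_t)\le2\kappa\,\pi_t(1-\pi_t).$$

So exactly one of $S$ and $S'$ exceeds $t$ with probability at least $2(1-2\kappa)\pi_t(1-\pi_t)$. Integrate over $t$. If $S^*$ is an independent copy of $S$, we get

$$\mathbb E|S-S'|\ge(1-2\kappa)\,\mathbb E|S-S^*|\ge(1-2\kappa)\,\mathbb E|S|.\tag{13}$$

Let $a_L=1+\max_{r\le L}\sigma_r$, and let $r\le L$. If $\sigma_r<a_L/2$, then $\sigma_{2r}\le a_L$. Otherwise Lemma 1 gives $\|S\|_4\le C\sigma_r$. Hölder's inequality then gives $\mathbb E|S|\ge\sigma_r^3/\|S\|_4^2\ge c\,\sigma_r$, with $c>0$ universal. By (13),

$$\sigma_{2r}^2=4\sigma_r^2-\|S-S'\|_2^2\le\big(4-c^2(1-2\kappa)^2\big)\sigma_r^2.$$

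In both cases $\sigma_{2r}\le g\,a_L$, for some $g=g(\kappa)\in[3/2,2)$.

Since $\sigma_{2r-1}\le\sigma_{2r}+1$, we obtain $a_{2L}\le g\,a_L+2$, and hence $a_{2L}+4\le g(a_L+4)$. As $a_1\le2$, it follows that $\sigma_r\le Cr^{1-2\gamma}$, where $2\gamma=1-\log_2g>0$.

In the general case, truncate $\zeta_i$ at the level $r^\gamma\|\zeta_1\|_4$. By the bounded case, the centered average of the truncated variables has $L_2$ norm at most $Cr^{-\gamma}\|\zeta_1\|_4$. Each remainder has $L_2$ norm at most $r^{-\gamma}\|\zeta_1\|_4$, and so does their centered average. ■

We return to Theorem 4. Put $\xi_u=h(X_u)-\mathbb Eh(X_0)$, $\sigma_r=\|S_r(h)\|_2$ and $L_i=2^iL$.

1. **A regular majorant.** By Lemma 1 we can choose $w_0=Ca\ge a$ such that $\sigma_r\le w_0$ for $r\le L$. Define

$$w_{i+1}=\max\big(\sqrt2\,w_i,\ \sigma_{L_{i+1}}\big).$$

Then $\sigma_{L_i}\le w_i$, and $w_i\le2^{-(j-i)/2}w_j$ for $i\le j$. For $r\le L_i$, the binary expansion of $\lfloor r/L\rfloor$ gives $\sigma_r\le w_0+\sum_{i'\le i}w_{i'}\le5w_i$. Lemma 1 now yields $\|S_{L_i}(h)\|_8\le Cw_i$.

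For $t\in\mathbb Z$, define

$$A_i^-(t)=\frac1{w_i}\sum_{t-L_i<u\le t}\xi_u,\qquad A_i^+(t)=\frac1{w_i}\sum_{t<u\le t+L_i}\xi_u,\qquad U_i(t)=A_i^-(t)A_i^+(t).$$

All three variables have $L_4$ norm at most $C$. Put $\rho_i=\mathbb EU_i(0)$. Since $\sigma_{L_{i+1}}^2=2\sigma_{L_i}^2+2w_i^2\rho_i$, we have $w_{i+1}^2\le2w_i^2(1+|\rho_i|)$. Therefore

$$w_k\le2^{k/2}w_0\,e^{\mu_k/2},\qquad\text{where }\ \mu_k=\sum_{i<k}|\rho_i|.\tag{14}$$

2. **Distant scales are almost uncorrelated.** Let $V$ stand for any one of $A^-$, $A^+$ and $U$. We claim that

$$|\operatorname{Cov}(V_i(0),V_j(0))|\le C2^{-\gamma(j-i)/4}\qquad(i\le j).\tag{15}$$

Let $Q\ge1$ be an integer, and let $t_q=2qL_i$. For $1\le q\le Q$, the variable $w_j(A_j^\pm(t_q)-A_j^\pm(0))$ is the difference of two sums of $t_q$ consecutive terms. Its $L_4$ norm is thus at most $CQw_i$. Using Hölder's inequality when $V=U$, we obtain in all three cases

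$$\|V_j(t_q)-V_j(0)\|_2\le CQ\,2^{-(j-i)/2}.$$

By stationarity, $\operatorname{Cov}(V_i(0),V_j(0))=\operatorname{Cov}(V_i(t_q),V_j(t_q))$. Replace $V_j(t_q)$ by $V_j(0)$ and average over $q$. This gives

$$|\operatorname{Cov}(V_i(0),V_j(0))|\le C\Big\|\frac1Q\sum_{q=1}^Q\big(V_i(t_q)-\mathbb EV_i(0)\big)\Big\|_2+CQ\,2^{-(j-i)/2}.$$

The variable $V_i(t_q)$ depends only on the $X_u$ with $(2q-1)L_i<u\le(2q+1)L_i$. These windows are disjoint and ordered. Hence $(V_i(t_q))_{q\in\mathbb Z}$ is strictly stationary, with first mixing coefficient at most $\kappa$. By Lemma 2, the first term is at most $CQ^{-\gamma}$. Taking $Q=\lceil2^{(j-i)/4}\rceil$ proves (15).

3. **A test of independence between past and future.** Let $k\ge1$ with $\mu_k>0$, and let $\epsilon_i$ be the sign of $\rho_i$. Let $(A_i^*)_{i<k}$ be a copy of the vector $(A_i^+(0))_{i<k}$, independent of the process. Put

$$T=\sum_{i<k}\epsilon_iA_i^-(0)A_i^+(0),\qquad T^*=\sum_{i<k}\epsilon_iA_i^-(0)A_i^*.$$

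Then $\mathbb ET=\mu_k$ and $\mathbb ET^*=0$. By (15), $\operatorname{Var}T\le Ck$, and also

$$\operatorname{Var}T^*=\sum_{i,j<k}\epsilon_i\epsilon_j\operatorname{Cov}\big(A_i^-(0),A_j^-(0)\big)\operatorname{Cov}\big(A_i^+(0),A_j^+(0)\big)\le Ck.$$

The vector $(A_i^-(0))_{i<k}$ is $\mathcal F_0$-measurable. The conditional law of $(A_i^+(0))_{i<k}$ given $\mathcal F_0$ is almost surely within total variation distance $\kappa$ of its unconditional law, as one checks on a countable generating algebra. Hence

$$\mathbb P(T>\mu_k/2)\le\mathbb P(T^*>\mu_k/2)+\tfrac12.$$

Chebyshev's inequality gives $1-4Ck/\mu_k^2\le4Ck/\mu_k^2+\frac12$. Thus $\mu_k\le C\sqrt k$.

Finally, given $r\ge L$, let $k\ge0$ be minimal with $L_k\ge r$, so that $2^k\le2r/L$. By step 1 and (14),

$$\sigma_r\le5w_k\le Ca\,2^{k/2}e^{C\sqrt k}\le a\sqrt{r/L}\;\Lambda(r/L)^C.\qquad■$$
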